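# A Fully Polynomial Approximation Algorithm for the 0-1 Knapsack Problem in Working Space $O(1/\epsilon^{\delta})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $0<\delta\le 1$, we give a deterministic algorithm that solves the $n$-item 0-1 knapsack problem to relative error $\epsilon$, without exceeding the capacity, in $O(1/\epsilon^{\delta})$ words of working space besides the read-only input. Its time is $O(nL/\epsilon^{c})$, where $L$ is the word length and $c=(2/\delta)^{O(1/\delta)}$. The space exponent of a fully polynomial scheme can therefore be made arbitrarily small. This exponent exceeds 2 in Liu's scheme and is 1 in the best later schemes known to us. The gain is in space only, since $c$ is large. The method also solves the problem exactly, for arbitrary integer profits and capacity $b$, in working space $O(b^{\delta})$ and time $O(nb^{c})$.

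**Key Words.** Knapsack problem, approximation scheme, space complexity, (min,+)-convolution.

## 1 Introduction

Given positive integer profits $p_j$, weights $w_j$ and a capacity $b$, the 0-1 knapsack problem (KP) asks for

$$P^\star=\max\Big\{\sum_{j\in J}p_j \;:\; J\subseteq\{1,\dots,n\},\ \sum_{j\in J}w_j\le b\Big\}. \tag{1}$$

We may assume that every $w_j\le b$. A fully polynomial approximation scheme finds a feasible set of profit $P\ge(1-\epsilon)P^\star$ in time polynomial in the input length and $1/\epsilon$. We use a RAM whose $L$-bit words can hold $n$, $\lceil 1/\epsilon\rceil$ and each input number. The input is read-only and the output is write-only. All other memory is *working space*.

Ibarra and Kim [9] and Lawler [12] gave schemes with space $O(n+1/\epsilon^3)$, and Magazine and Oguz [15] gave one with space $O(n/\epsilon)$. Liu [13] reduced the scaled profit range to $O(1/\epsilon^{1+\delta_0})$, where $\delta_0<1$ tends to 1 as $b$ grows. This gives time $O(n\log\frac1\epsilon+1/\epsilon^{2+2\delta_0})$ and space $O(n+1/\epsilon^{2+\delta_0})$. Liu also remarked that space can be saved by spending more time. Kellerer and Pferschy [11] reached space $O(n+1/\epsilon^2)$.

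The time was later brought to $\tilde O(n+1/\epsilon^2)$ [5, 16], where $\tilde O$ hides logarithmic factors. After Alman and Vassilevska Williams [1] showed that (min,+)-convolution is truly subquadratic, Chen, Lian, Mao and Zhang [6] transferred its exponent to knapsack approximation. Their reduction does $\tilde O(n+1/\epsilon)$ work besides convolutions of total length $\tilde O(1/\epsilon)$. With the elementary convolution algorithm it therefore runs in space $\tilde O(n+1/\epsilon)$. For the subset-sum problem, working space $O(1/\epsilon)$ is known [8]. We know of no earlier fully polynomial scheme for KP with space $n^{O(1)}/\epsilon^{\gamma}$ for a constant $\gamma<1$.

The standard ways to save space do not give such a scheme. Savitch's recursion [17] takes quasi-polynomial time. The polynomial-time method of [3] for directed reachability saves only a subpolynomial factor. The algebraic methods of [10, 14] need both profits and weights to be small, and rounding the weights loses the exact capacity constraint.

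We show that, for every fixed $0<\delta\le1$, working space $O(1/\epsilon^\delta)$ suffices in time $O(nL/\epsilon^c)$, where the large constant $c$ depends only on $\delta$ (Theorem 1). In the form used in [13], the bounds are time $O(n\log n+1/\epsilon^c)$ and space $O(n+1/\epsilon^\delta)$.

Our approach replaces the dynamic programming table by a depth-first search. A partial solution is discarded when it can be improved by splicing in pieces of a few stored solutions. Splicing lets a small stored sample supply many competitors. We prove that whenever there are too many partial solutions, samples taken within suitable subtrees discard a sizeable fraction of them. These samples are recomputed when the search enters a subtree. They are taken only where the subtree size crosses one of constantly many thresholds, which keeps the recomputation polynomial.

Section 2 proves the two combinatorial lemmas behind this pruning, and Section 3 builds the algorithm from them.

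## 2 Preparation

Fix an integer $h\ge1$ and put

$$\ell=h+2,\qquad d=\ell^{2h},\qquad \kappa=k^{d+2},\qquad M=\kappa^h, \tag{2}$$

where the integer $k$ is sufficiently large in terms of $h$. Constant factors may depend on $h$, but constants hidden in exponents are absolute.

Consider $k$ *lists* $f_1,\dots,f_k:\{0,\dots,M-1\}\to\mathbb Z\cup\{\infty\}$. Think of $f_i(q)$ as the least weight at which the $i$-th group of items yields scaled profit $q$. A *selection* of length $j\le k$ is a sequence $x=(x_1,\dots,x_j)$ with every $f_i(x_i)$ finite and $\sum x_i<M$. On a set $B$ of positions, its *profit* is $\sum_{i\in B}x_i$ and its *weight* is $\sum_{i\in B}f_i(x_i)$.

To break ties, regard $f_i(x_i)$ as the vector $(f_i(x_i),0,\dots,x_i,\dots,0)\in\mathbb Z^{1+k}$, with $x_i$ in the coordinate belonging to position $i$, and compare weights lexicographically. Inequalities between weights can still be added. Two selections now have equal weight on $B$ only if they agree on $B$. A selection is *optimal* if it is the lightest one of its length and total profit. Prefixes of optimal selections are optimal.

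A set $Y$ of selections of length $j$ *defeats* a selection $x$ of length $j$ if we can overwrite at most $\ell$ disjoint intervals of $x$, each with the corresponding entries of some member of $Y$, so that the total profit is unchanged and the weight decreases. An optimal selection is never defeated.

Let $C$ be a nonempty set of selections of equal length. Number its members $0,\dots,|C|-1$ in lexicographic order, and let $\pi\le 2|C|$ be the least prime that is at least $|C|$. A *seed* consists of $\ell$ pairs $(\alpha_i,\beta_i)$ with $1\le\alpha_i<\pi$ and $0\le\beta_i<\pi$. Let $Y_i$ consist of the members whose number $\nu$ satisfies

$$(\alpha_i\nu+\beta_i)\bmod\pi<\kappa^2.$$

We call $Y_1\cup\dots\cup Y_\ell$ a *sample* of $C$. It has at most $\ell\kappa^2$ members.

**Lemma 1** *Let $B_1,\dots,B_\ell$ be disjoint intervals of positions. For $x\in C$, let $\sigma_i(x)$ be its profit on $B_i$, and let $E_i(x)$ be the set of members of $C$ that have the same profit and smaller weight on $B_i$. Suppose that $H\subseteq C$ and $z>0$ satisfy:*

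*(a) $|E_i(x)|\ge z|C|$ for all $x\in H$ and all $i$;*

*(b) each value of $(\sigma_1,\dots,\sigma_\ell)$ is taken by at most $(2\kappa z)^\ell|C|$ members of $H$.*

*Then some sample of $C$ defeats at least $(|H|-|C|/\kappa)/(4\cdot5^\ell)$ members of $C$.*

**Proof:** If $\pi\le\kappa^2$, the sample is $C$ itself, and by (a) it defeats all of $H$. Otherwise choose the seed uniformly. The sets $Y_i$ are independent. A given member lies in $Y_i$ with probability $\rho=\kappa^2/\pi$, and two distinct members both lie in it with probability at most $\rho^2$. Put $\theta=2\kappa^2z$. By (a),

$$\rho\,|E_i(x)|\ge\theta/4\qquad(x\in H). \tag{3}$$

We remove groups from $H$ one at a time. While at least $|C|/\kappa$ members remain, some set $F$ of at least $|C|/(\kappa M)$ of them has a common value of $\sigma_1+\dots+\sigma_\ell$. Write $\sigma_J=(\sigma_i)_{i\in J}$. Choose a maximal $J\subseteq\{1,\dots,\ell\}$ such that some value of $\sigma_J$ is taken by at least $\theta^{|J|}|F|$ members of $F$; the empty set qualifies. These members form the next group $G$.

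The complement $I$ of $J$ is nonempty. Otherwise we would have $|G|\ge\theta^\ell|C|/\kappa^{h+1}=\kappa(2\kappa z)^\ell|C|$, against (b). By maximality, for every $U\subseteq I$,

$$\text{each value of }\sigma_U\text{ is taken by at most }\theta^{|U|}|G|\text{ members of }G. \tag{4}$$

All members of $G$ have the same profit on $\bigcup_{i\in I}B_i$. Sort them by their weight on this set. Let $G^-$ be the first $\lceil|G|/2\rceil$ members and $G^+$ the last $\lceil|G|/2\rceil$. Define

$$V=\frac1{|G^-|}\sum_{x\in G^-}\ \prod_{i\in I}V_i(x),\qquad V_i(x)=\frac{|Y_i\cap E_i(x)|}{\rho\,|E_i(x)|}.$$

If $V>0$, there are $x\in G^-$ and $y_i\in Y_i\cap E_i(x)$ for all $i\in I$. Take any member of $G^+$ and overwrite $B_i$ with $y_i$ for each $i\in I$. This preserves its profit and decreases its weight. So the sample defeats all of $G^+$ whenever $V>0$.

Clearly $\mathbb E V=1$. For $x,x'\in G^-$ we have

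$$\mathbb E\,[V_i(x)V_i(x')]\le1+\frac{|E_i(x)\cap E_i(x')|}{\rho\,|E_i(x)|\,|E_i(x')|}.$$

The last term is zero unless $\sigma_i(x)=\sigma_i(x')$, and is at most $4/\theta$ by (3). Take $x,x'$ independent and uniform in $G^-$. Expanding the product and using (4),

$$\mathbb E V^2\le\sum_{U\subseteq I}(4/\theta)^{|U|}\Pr[\sigma_U(x)=\sigma_U(x')]\le\sum_{U\subseteq I}(4/\theta)^{|U|}\cdot2\theta^{|U|}\le2\cdot5^\ell .$$

By Cauchy-Schwarz, $\Pr[V>0]\ge1/(2\cdot5^\ell)$. So in expectation at least $|G|/(4\cdot5^\ell)$ members of $G$ are defeated. The groups are disjoint, do not depend on the seed, and cover all but at most $|C|/\kappa$ members of $H$. Summing over them proves the lemma. ∎

The next lemma finds sets to which Lemma 1 applies. Let $S$ be a set of $N$ selections of length $j$, and let $0\le a_0<a_1<\dots<a_d\le j$. The *$t$-cluster* $C_t(x)$ consists of the members of $S$ that share the first $a_t$ entries of $x$. For $t\ge 1$, call $x$ *$t$-thin* if $|C_t(x)|\le|C_{t-1}(x)|/M^2$.

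**Lemma 2** *Suppose that $R\subseteq S$ has at least $N/(2k^{d+1})$ members, each of them $t$-thin for all $t=1,\dots,d$. Then there is an $s$ with the following property. We can choose one sample of each $s$-cluster meeting $R$ so that at least $N/(4\cdot5^\ell\kappa)$ members of $S$ are defeated by the sample of their own cluster.*

**Proof:** Let *block $t$* be the interval $(a_{t-1},a_t]$, and let $q_t(x)$ be the profit of $x$ on it. For $s<t$, let $e_{s,t}(x)$ be the fraction of $C_s(x)$ that has the same profit as $x$ and smaller weight on block $t$. Note that $e_{s,t}(x)<1$. The values $q_t(x)$ and $e_{s,t}(x)$, and whether $x$ is $t$-thin, depend only on the $t$-cluster of $x$.

We first show that for every $s$-cluster $C$, every $t>s$, every $q$ and every $z\ge M^{-2}$,

$$\big|\{x\in C:\ x\text{ is }t\text{-thin},\ q_t(x)=q,\ e_{s,t}(x)<z\}\big|\le2z|C|. \tag{5}$$

Take a member $x$ of this set that is heaviest on block $t$. Fewer than $z|C|$ members of the set are lighter there, and the others agree with $x$ on block $t$. Within one $(t-1)$-cluster, those others lie in a single $t$-cluster. By thinness they make up at most a fraction $M^{-2}$ of that $(t-1)$-cluster. Since $C$ is a union of $(t-1)$-clusters, (5) follows.

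Put $z_g=\kappa^g/M^2$ for $0\le g\le2h$, so that $z_{2h}=1$. Sum (5), with $s=0$ and $z=z_0$, over all $0$-clusters and all $q$ and $t$. This shows that at most $2dN/M$ members of $R$ have $e_{0,t}(x)<z_0$ for some $t$. Discard them. As $k$ is large, at least $N/(4k^{d+1})$ members remain.

We claim that each remaining $x$ has a *signature* $(g,t_0,\dots,t_\ell)$, with $g<2h$ and $0\le t_0<\dots<t_\ell\le d$, such that

$$e_{t_0,t_i}(x)\ge z_g\quad\text{and}\quad e_{t_{i-1},t_i}(x)<\kappa z_g\qquad(i=1,\dots,\ell). \tag{6}$$

Call $g$ *attainable* if there are an index $s$ and a set $T$ of $\ell^{2h-g}$ indices greater than $s$ with $e_{s,t}(x)\ge z_g$ for all $t\in T$. Then $0$ is attainable and $2h$ is not. Take the largest attainable $g$, with its $s$ and $T$, and put $t_0=s$. Split $T$, in increasing order, into $\ell$ parts of size $\ell^{2h-g-1}$. Given $t_{i-1}$, the $i$-th part contains an index $t_i$ with $e_{t_{i-1},t_i}(x)<z_{g+1}$, because $g+1$ is not attainable. This proves (6).

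There are at most $2h(d+1)^{\ell+1}$ signatures, a number independent of $k$. Since $\kappa=k^{d+2}$ and $k$ is large, some set $H\subseteq R$ with $|H|\ge2N/\kappa$ has a common signature.

Let $C$ be a $t_0$-cluster meeting $H$. We apply Lemma 1 to $H\cap C$, with blocks $t_1,\dots,t_\ell$ and $z=z_g$. Condition (a) is the first half of (6). For (b), fix values $\sigma_1,\dots,\sigma_\ell$, put $X_0=C$, and define

$$X_i=\{x\in X_{i-1}:\ x\text{ is }t_i\text{-thin},\ q_{t_i}(x)=\sigma_i,\ e_{t_{i-1},t_i}(x)<\kappa z\}.$$

Each $X_i$ is a union of $t_i$-clusters. Applying (5) to every $t_{i-1}$-cluster in $X_{i-1}$ gives $|X_i|\le2\kappa z|X_{i-1}|$. The members of $H\cap C$ with the given profits all lie in $X_\ell$, so (b) holds.

Summing the bound of Lemma 1 over these clusters gives at least $(|H|-N/\kappa)/(4\cdot5^\ell)\ge N/(4\cdot5^\ell\kappa)$ defeated members. ∎

## 3 Algorithm

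We first define a pruning process without regard to memory. Set

$$W_t=M^{5(d-t)}\qquad(t=0,\dots,d).$$

The *parent* of a nonempty selection is obtained by dropping its last entry. The empty selection survives stage 0. Stage $j=1,\dots,k$ begins by *generating* all selections of length $j$ whose parent survived stage $j-1$. It then performs $\kappa^2$ rounds of deletions.

For a generated $v$ of length at most $j$, let $\mathrm{size}_j(v)$ count the selections generated in stages up to $j$ that have $v$ as a prefix. This count includes $v$ and includes deleted selections. Let $\mathrm{rank}_j(v)$ be the number of indices $t$ with $\mathrm{size}_j(v)>W_t$. The empty selection is always given rank $d+1$. Wherever the terms are defined,

$$\mathrm{rank}_{j-1}(v)\le\mathrm{rank}_j(v)\le\mathrm{rank}_j(\text{parent of }v). \tag{7}$$

Call a nonempty $v$ *active* in stage $j$ if the second inequality is strict.

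In each round of stage $j$, every active $v$ considers the set $C(v)$ of currently surviving selections of length $j$ with prefix $v$. If $C(v)$ is nonempty, $v$ picks the sample of $C(v)$ that defeats the most members of $C(v)$, using the first seed in case of a tie. These members are deleted. All active prefixes act simultaneously.

**Lemma 3** *Each stage $j$ ends with at most $W_0$ survivors, and these include all optimal selections of length $j$.*

**Proof:** The second assertion holds because optimal selections have optimal prefixes and are never defeated. We prove the first by induction. By the induction hypothesis, each of the stages $1,\dots,j$ generates at most $MW_0$ selections.

Suppose that a round of stage $j$ starts with a set $S$ of $N>W_0$ survivors. Then at most $kMN$ selections have been generated in total. For $x\in S$, let $v_t(x)$ be its shortest nonempty prefix with $\mathrm{size}_j\le W_t$. This prefix exists because $\mathrm{size}_j(x)=1$, and it is active.

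The parent of $v_t(x)$ is empty or has size greater than $W_t$. For each length $0,\dots,k-1$ there are at most $kMN/W_t$ such parents, each with at most $M$ children. So $v_t(x)$ takes at most $k^2M^2N/W_t$ values. Consequently at most $k^2N/M$ members $x$ of $S$ have $|C(v_t(x))|<W_t/M^3$.

Since $(d+1)k^2/M\le1/2$, at least $N/2$ members satisfy $|C(v_t(x))|\ge W_t/M^3$ for every $t$. For these members and $t\ge1$,

$$|C(v_t(x))|\le W_t=W_{t-1}/M^5\le|C(v_{t-1}(x))|/M^2 .$$

In particular, the lengths of $v_0(x),\dots,v_d(x)$ increase strictly. At least $N/(2k^{d+1})$ of these members share the same lengths $a_0<\dots<a_d$, and they form a set $R$ as in Lemma 2.

Every $s$-cluster meeting $R$ equals $C(v)$ for an active $v$. So the round deletes at least $N/(4\cdot5^\ell\kappa)$ selections. If more than $W_0$ remained after all $\kappa^2$ rounds, their number would be at most $MW_0\exp(-\kappa/(4\cdot5^\ell))<W_0$, a contradiction. ∎

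**Lemma 4** *The survivors of stage $k$ can be listed deterministically with $O(\kappa^5)$ words and $M^{O(\ell d^2)}$ steps and list evaluations, provided that $M$ and each list entry occupy $O(1)$ words.*

**Proof:** Let $\tau=(j,r)$ denote the moment after $r$ rounds of stage $j$, where $0\le r\le\kappa^2$. The *record* of $v$ at $\tau$ has an entry for each round completed by $\tau$ in a stage $i\ge|v|$, where $|v|$ is the length of $v$. The entry holds $\mathrm{rank}_i(v)$ and the sample picked by $v$ in that round, if any. We use two mutually recursive procedures.

*Walk$(v,\tau)$* assumes that the records at $\tau=(j,r)$ of all prefixes of $v$, including $v$, are in memory. It visits $v$ and its generated descendants of length at most $j$, depth first and in lexicographic order. On entering a proper descendant $u$ it calls Build$(u,\tau)$ to obtain the record of $u$, and on leaving it erases that record. Whether $u$ has been deleted by time $\tau$ is decided by testing $u$ against the stage-$|u|$ samples in the records of its prefixes. Thus Walk computes $\mathrm{size}_j(v)$ and lists the survivors at $\tau$ with prefix $v$.

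*Build$(u,\tau)$* has the records at $\tau$ of all proper prefixes of $u$ in memory. Let $u'$ be the parent of $u$. For $i=|u|,|u|+1,\dots$, as long as stage $i$ has a round completed by $\tau$, it does the following.

1. It determines $\mathrm{rank}_i(u)$. For $i=|u|$ this is 0. For larger $i$, if $\mathrm{rank}_{i-1}(u)=\mathrm{rank}_i(u')$, then (7) gives the answer. Otherwise it calls Walk$(u,(i,0))$.
2. If $\mathrm{rank}_i(u)<\mathrm{rank}_i(u')$, it computes the samples of $u$ for the rounds $r'=1,2,\dots$ of stage $i$ completed by $\tau$. For round $r'$ it uses repeated calls to Walk$(u,(i,r'-1))$. One call finds $|C(u)|$, which is at most $W_0$ because $u$ is active. For each of the at most $(2W_0)^{2\ell}$ seeds, one call collects the sample and another counts the members it defeats.

Each of these calls needs only the part of the record of $u$ that has already been built. The required output is that of Walk on the empty selection with $\tau=(k,\kappa^2)$.

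Define the *height* of Walk$(v,\tau)$ as the largest rank in the record of $v$ at $\tau$, or 0 if that record is empty. By (7), every value $\mathrm{rank}_i(u')$ used by its calls to Build is at most this height. A walk started in step 1 has height $\mathrm{rank}_{i-1}(u)<\mathrm{rank}_i(u')$. A walk started in step 2 has height at most $\mathrm{rank}_i(u)<\mathrm{rank}_i(u')$. Heights therefore decrease strictly, and at most $d+2$ walks are open at once.

An open walk keeps at most $k$ records. A record holds at most $k\kappa^2$ samples, each consisting of at most $\ell\kappa^2$ selections of $O(k)$ words. The space is thus $O(k^3\kappa^4)=O(\kappa^5)$.

By Lemma 3, a walk visits at most $kMW_0+1$ selections. Testing for defeat by trying all choices of intervals and sample members takes $M^{O(\ell)}$ steps. So a walk performs $M^{O(\ell d)}$ steps and directly nested walks. With nesting depth $d+2$, the total is $M^{O(\ell d^2)}$. ∎

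Lemma 4 handles a number of lists that is a small power of $M$. A recursion of constant depth removes this restriction.

**Lemma 5** *Fix $0<\delta\le1$. Let $f_1,\dots,f_m:\{0,\dots,m\}\to\mathbb Z\cup\{\infty\}$, where $m$ and each entry occupy $O(1)$ words, and let $0\le Q\le m$. We can compute*

$$A(Q)=\min\{f_1(x_1)+\dots+f_m(x_m):\ x_1+\dots+x_m=Q\}$$

*and, if it is finite, output a minimizer entry by entry. The computation is deterministic and uses $O(m^\delta)$ words and $O(m^c)$ steps and list evaluations, where $c=(2/\delta)^{O(1/\delta)}$.*

**Proof:** Take $h=\lceil5/\delta\rceil$ and the least sufficiently large $k$ with $M=k^{(d+2)h}>m$. Then $M=O(m)$. Extend the lists by $\infty$, and place them at the leaves of a complete $k$-ary tree of depth $(d+2)h$. Each unused leaf gets the list that is 0 at 0 and $\infty$ elsewhere.

The list of an internal node is the (min,+)-convolution of its children's lists, restricted to $\{0,\dots,M-1\}$. To evaluate it at $q$, run Lemma 4 on the children's lists and keep the lightest survivor of profit $q$. If there is none, the value is $\infty$. Lemma 3 shows that this is correct. The children's entries are evaluated recursively whenever they are needed, and $A(Q)$ is an entry of the root's list.

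The lightest survivor also tells us how to divide $q$ among the children, so a minimizer can be output from the top down. The depth is constant, so the space is $O(M^{5/h})=O(m^\delta)$. The time is $M^{O(h\ell d^3)}$, and $h\ell d^3=(2/\delta)^{O(1/\delta)}$ by (2). ∎

We now return to KP. We use the partition into "large" and "small" items from [9, 12], and carry out each auxiliary step in $O(1)$ words.

To estimate $P^\star$, put $g(z)=\sum_j\max(0,\,p_j-zw_j/b)$. For every $z\ge0$ we have $P^\star\le z+g(z)$. Also, $g(z)>z$ implies $P^\star\ge z/2$. Indeed, if all items with a positive term fit together, then $P^\star\ge g(z)$. Otherwise a minimal infeasible set of them has profit greater than $z$ and splits into two feasible sets.

Let $P_0$ be the first number $z$ in the sequence $p_{\max},2p_{\max},4p_{\max},\dots$ with $g(z)\le z$. It is found in $O(1+\log n)$ scans of the input. Since $p_{\max}\le P^\star$,

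$$P_0/4\le P^\star\le2P_0. \tag{8}$$

Set $u=\lceil12/\epsilon\rceil$, $K=P_0/u^2$ and $m=2u^2$. Item $j$ is "large" if $p_j>P_0/u$, and then its scaled profit is $\lfloor p_j/K\rfloor\in\{1,\dots,m\}$. The other items are "small".

For $q=1,\dots,m$, let $f_q(aq)$ be the total weight of the $a$ lightest "large" items of scaled profit $q$, whenever $0\le aq\le m$ and that many exist. All other entries are $\infty$. An entry, or the items that form it, can be found in $O(mn)$ time and $O(1)$ words by repeatedly scanning for the next lightest item, with ties broken by index. With these lists, $A(Q)$ is the least weight of a set of "large" items of total scaled profit $Q$.

Let $\phi(y)$ be the profit of the longest prefix of the "small" items, in non-increasing order of $p_j/w_j$, whose weight is at most $y$. It is within $P_0/u$ of the best profit of "small" items at capacity $y$.

No sorting is needed to compute $\phi(y)$. Distinct ratios differ by at least $1/b^2$, so the integer keys $\lfloor p_jb^2/w_j\rfloor$ order them correctly. Binary search finds the least nonnegative threshold such that all "small" items with a larger key fit. Items whose key equals the threshold are then added in input order until one does not fit. This takes $O(nL)$ time and $O(1)$ words.

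For $Q=0,\dots,m$, compute $A(Q)$ by Lemma 5, with $\delta/2$ in place of $\delta$. Among the values with $A(Q)\le b$, keep the one that maximizes $KQ+\phi(b-A(Q))$, and output the corresponding items. This set is feasible, and its profit $P$ is at least that maximum.

By (8), an optimal solution has at most $2u$ "large" items, and their total scaled profit $Q^\star$ is at most $m$. Scaling loses less than $K$ on each of them, and $A(Q^\star)$ is at most their weight. Hence

$$P\ge KQ^\star+\phi(b-A(Q^\star))\ge P^\star-2uK-\frac{P_0}{u}=P^\star-\frac{3P_0}{u}\ge(1-\epsilon)P^\star .$$

Since $m=O(1/\epsilon^2)$, we have proved the main result.

**Theorem 1** *For every fixed $0<\delta\le1$ there is a deterministic algorithm that, given a read-only instance of KP and $0<\epsilon<1$, outputs a feasible set of profit $P\ge(1-\epsilon)P^\star$. It uses $O(1/\epsilon^\delta)$ words of working space and time $O(nL/\epsilon^c)$, where $c=(2/\delta)^{O(1/\delta)}$.*

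Unlike $\delta_0$ in [13], the exponent $\delta$ does not depend on the capacity. The number of words does not depend on $n$ either.

## 4 Remarks

If $O(n)$ further words are allowed, as in [13], we can sort the items once and store prefix sums. Each list entry and each value of $\phi$ then costs $O(\log n)$ time. After doubling $c$, the bounds become time $O(n\log n+1/\epsilon^c)$ and space $O(n+1/\epsilon^\delta)$.

Lemma 5 involves no rounding, so it also gives an exact algorithm. Take $m=b$. For each weight $w$, let $f_w(aw)$ be minus the sum of the $a$ largest profits among the items of weight $w$, whenever $0\le aw\le b$ and that many exist. All other entries are $\infty$. Then $P^\star=-\min_{Q\le b}A(Q)$, and each entry takes $O(nb)$ time and $O(1)$ words. Thus, for every fixed $0<\delta\le1$, KP can be solved exactly in working space $O(b^\delta)$ and time $O(nb^c)$, again with $c=(2/\delta)^{O(1/\delta)}$. The profits need only fit in a word.

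Theorem 1 does not improve the running times of [6] or [13], and its constants are far too large for practical use. We leave open whether $c$ can be made polynomial in $1/\delta$, and whether some fully polynomial scheme uses space polynomial in $n$ and $L$ alone.

## 5 Acknowledgments

The scaling of profits and the greedy treatment of "small" items are due to [9, 12]. Recomputing entries down a tree is Savitch's idea [17]. The choice of a maximal $J$ in Lemma 1 is the spread argument used for sunflowers [2], and the samples use the hash functions of [4]. Discarding candidates by comparison with a small sample is in the spirit of Clarkson [7].
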